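\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{defi}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\ez}{\mathbb E}
\newcommand{\rz}{\mathbb R}
\newcommand{\sph}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\absc}{absconv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Escape through a mesh for group structured measurements]{Escape through a mesh for group structured measurements: the sharp constant is four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

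\begin{abstract}
By Gordon's theorem, the kernel of an $m\times N$ Gaussian matrix misses a subset $T$ of the sphere once $m$ exceeds the squared Gaussian width $w(T)^2$. We determine the corresponding threshold when the rows are random translates of a single Gaussian vector under an isotropic group action and $(\ln N)^4\ll m\ll N$. For every group and every set, $(4+o(1))w(T)^2$ measurements suffice. The constant $4$ is optimal for every finite group of moderate size, already for convex cones. For atomic sparsity models, including low-rank tensors, the constant returns to the Gaussian value $1$. The main tool is a theorem stating that sums of random group elements have the norm predicted by free probability for all bounded coefficients at once.
\end{abstract}

\section{Introduction}

For Gaussian measurements, the sample complexity of a linear inverse problem is known exactly. Let $w(T)=\ez\sup_{x\in T}\langle\zeta,x\rangle$, where $\zeta\sim\mathcal N(0,I_N)$, be the Gaussian width of $T\subset\rz^N$. Let $\Gamma$ be an $m\times N$ matrix with independent standard normal entries. Gordon \cite{gordon85,gordon88} showed that every $T\subset\sph^{N-1}$ satisfies
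\begin{equation}\label{gordon}
\begin{gathered}
\ez\inf_{x\in T}\|\Gamma x\|_2\ge\sqrt m-1-w(T),\\
\sqrt{\frac2\pi}-\frac{w(T)}{\sqrt m}\le\ez\inf_{x\in T}\frac{\|\Gamma x\|_1}m\le\ez\sup_{x\in T}\frac{\|\Gamma x\|_1}m\le\sqrt{\frac2\pi}+\frac{w(T)}{\sqrt m}.
\end{gathered}
\end{equation}
When $T$ consists of the descent directions of a convex regularizer, the first bound gives stable recovery for $m>w(T)^2$ \cite{crpw}, and recovery fails below this level \cite{almt}. The same threshold governs many matrices with independent entries \cite{ot}. Related results hold for some matrices with independent rows \cite{ash,ks}.

Structured operators are usually analyzed through the restricted isometry property (RIP), at a cost of logarithmic factors \cite{kmr,liu,ors}. Junge and Lee \cite{jl1,jl2} proposed a general class of such operators, obtained by sampling the orbit of one vector, the \emph{instrument}, under a group. Their motivating example was the model of tensors of order $d$, side length $n$ and sparsity level $s$. With a Gaussian instrument they obtained the RIP from about $sn^2d^2$ measurements, against about $snd$ for $\Gamma$ \cite[Section~6]{jl1}. Gilles and F\"uhr \cite{gf} proved the RIP for orbits and sparse vectors up to several logarithms.

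This leaves a basic question: how many measurements are really lost when $m$ Gaussian vectors are replaced by $m$ translates of one? We show that the loss is a factor of exactly $4$ in the worst case, and that there is no loss for atomic models.

\subsection{Group structured measurements}

Let $G$ be a compact group with an affine representation $\sigma:G\to O_N$, and let $U=\sigma(g)$ for a Haar-distributed $g$. The representation is \emph{isotropic} if $\ez\, UBU^\top=\frac{\tr B}N\Id$ for all matrices $B$. In that case the entries of $\sqrt NU$ are orthonormal in $L_2(G)$. We only use the consequence
\begin{equation}\label{iso}
\ez\,(\tr UB)^2\le\frac4N\|B\|_{S_2}^2\qquad\text{for all }B\in\rz^{N\times N}.
\end{equation}
The constant in \eqref{iso} is unrelated to the one in the title. It is chosen to include isotropic unitary representations on $\mathbb C^{N/2}=\rz^N$, such as time-frequency shifts. For these, one measures real parts.

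Let $U_1,\dots,U_m$ be independent copies of $U$, and let $\xi\sim\mathcal N(0,I_N)$ be independent of them. The measurement operator is
\[
Ax=(\langle\xi,U_jx\rangle)_{1\le j\le m}.
\]
Throughout the paper $N\to\infty$, and
\begin{equation}\label{range}
m/(\ln N)^4\to\infty,\qquad m/N\to0 .
\end{equation}
The group, the representation and the deterministic signal sets may depend on $N$ arbitrarily. Quantities called \emph{fixed} do not depend on $N$. \emph{With high probability} means with probability tending to one.

\begin{defi}
We say that $A$ satisfies \emph{Gordon's bounds} on $T\subset\sph^{N-1}$ with parameter $\omega$ if for every fixed $\eps>0$, with high probability,
\[
\inf_{x\in T}\|Ax\|_2\ge(1-\eps)\sqrt m-\omega
\quad\text{and}\quad
\sup_{x\in T}\Big|\frac{\|Ax\|_1}m-\sqrt{\frac2\pi}\Big|\le\frac\omega{\sqrt m}+\eps .
\]
\end{defi}

The first inequality is the one needed for stable recovery. The second is a two-sided RIP from $\ell_2$ to $\ell_1$. The matrix $\Gamma$ satisfies both with $\omega=w(T)$. We make no claim about the upper half of the RIP from $\ell_2$ to $\ell_2$, or about $m$ proportional to $N$.

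\subsection{Main results}

The first theorem requires no relation between the set and the group. Let $w_r(T)$ be the supremum of $w(E)$ over all $E\subset T$ of diameter at most $r$.

\begin{theorem}[Arbitrary sets]\label{main}
Let $T\subset\sph^{N-1}$ satisfy $w(T)\le\sqrt m$, and fix $r>0$. Then $A$ satisfies Gordon's bounds on $T$ with parameter
\[
w(T)+w_r(T)\le2w(T).
\]
In particular, if $m\ge(4+\eps)w(T)^2$ for a fixed $\eps>0$, then there is $c(\eps)>0$ such that $\inf_{x\in T}\|Ax\|_2\ge c(\eps)\sqrt m$ with high probability.
\end{theorem}

Thus a convex recovery program needs at most $4+o(1)$ times its Gaussian number of measurements. The second theorem shows that this factor occurs, although each row of $A$ is exactly a standard Gaussian vector.

\begin{theorem}[Finite groups]\label{sharp}
Suppose that $G$ is finite and $m^2\ln|G|=o(N)$. Fix $0<\kappa\le1$ and $\eps>0$. For large $N$ there is a deterministic closed convex cone $\mathcal C$ such that $T=\mathcal C\cap\sph^{N-1}$ satisfies $w(T)\le(\kappa/2+\eps)\sqrt m$ and, with high probability,
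\[
\min_{x\in T}\|Ax\|_2\le(1+\eps)(1-\kappa)\sqrt m .
\]
For $\kappa=1$, the kernel of $A$ meets $T$ with high probability.
\end{theorem}

The third theorem concerns the polytope model of \cite{jl1}. As in that paper, a symmetric convex set $K$ defines the set $K_s=\sqrt sK\cap\sph^{N-1}$ of $s$-sparse unit vectors. For a set $P$, a loss $\ell:\rz\to\rz$ and a penalty $\psi:P\to\rz$, write
\[
F_P(A)=\min_{x\in P}\Big\{\frac1m\sum_{j=1}^m\ell\big((Ax)_j\big)+\psi(x)\Big\}.
\]

\begin{theorem}[Polytope]\label{polytope}
Let $K$ be the absolute convex hull of $M$ points of $B_2^N$. Let $s\ge1$ satisfy $s\ln(2M)=O(m)$, and put $P=\sqrt sK\cap B_2^N$. Then $A$ satisfies Gordon's bounds on $K_s$ with parameter $w(P)$. Moreover, $F_P(A)-F_P(\Gamma)\to0$ in probability for every fixed Lipschitz $\ell$ and all $1$-Lipschitz $\psi$.
\end{theorem}

For tensors this gives the Gaussian number $O(snd\ln d)$ of measurements. The same argument shows that $(2+o(1))k\ln(N/k)$ measurements recover a $k$-sparse vector in any orthonormal basis.

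The source of the constant is the following theorem, which does not involve the instrument.

\begin{theorem}[Signed sums]\label{signed}
In probability,
\[
\frac1{\sqrt m}\sup_{c\in[-1,1]^m}\bigg|\,\Big\|\sum_{j=1}^mc_jU_j\Big\|-2\|c\|_2\bigg|\longrightarrow0 .
\]
\end{theorem}

The value $2\|c\|_2$ is, asymptotically, the norm for free unitaries \cite{ao}. For one choice of coefficients, bounds of this kind are due to Brailovskaya and van Handel \cite{bvh}, and to Chen et al.\ \cite{cdbbt} for Pauli matrices. Bounds that are uniform in the coefficients, with a polylogarithmic loss, follow from the methods of Aubrun \cite{aubrun} and Liu \cite{liu}. Theorem~\ref{signed} is both sharp and uniform. It does not extend to the Euclidean ball of radius $\sqrt m$. Indeed, a large sample of real Pauli matrices contains five commuting symmetric ones, and these have a signed sum of norm $5>2\sqrt5$.

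We prove Theorem~\ref{signed} with a moving barrier, an idea of Batson, Spielman and Srivastava \cite{bss}. It was adapted to random sums in \cite{sv}, and barriers are used with free probability in \cite{wlz}. To beat the union bound over the coefficients, we allow the barrier to reject a few summands. We show that rejections are rare by proving the semicircle law in a norm that is sensitive to every single vector. The comparison with $\Gamma$ on finite sets follows the row exchange argument of Montanari and Saeed \cite{ms}. The passage to polytopes uses Maurey's empirical method \cite{carl}.

\subsection{Notation}

The letter $C$ denotes constants that may change between occurrences, and subscripts indicate dependence on parameters. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{S_p}$ for the Schatten norms. The normalized trace of a square matrix is $\tau$, and $\|M\|_\tau=\tau(M^\top M)^{1/2}$. For $u\in\rz^m$ we put $\|u\|_{(p)}=m^{-1/p}\|u\|_p$, and $[u]_b$ is obtained by clipping each coordinate of $u$ to $[-b,b]$. For $y\in\rz^m$ let $S_y=\sum_jy_jU_j$, so that
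\[
\langle y,Ax\rangle=\langle\xi,S_yx\rangle .
\]
Independent random signs are denoted by $\epsilon_j$. We freely use Gaussian concentration, symmetrization, the contraction principle, the Hanson--Wright inequality and the bound $w(ME)\le\|M\|w(E)$; see \cite{lt,vershynin}.

\subsection{Organization}

Section~\ref{sec:sums} proves Theorem~\ref{signed}. From it we derive Theorem~\ref{main} in Section~\ref{sec:escape} and Theorem~\ref{sharp} in Section~\ref{sec:sharp}. Atomic models are treated in Section~\ref{sec:atomic}, and tensors in Section~\ref{sec:tensor}.

\section{Signed sums of random group elements}\label{sec:sums}

We work with the symmetric matrix $H=\left(\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\right)$, which satisfies $H^2=\Id$. Define $H_j$ from $U_j$ in the same way, and put $X_y=\sum_jy_jH_j$. The eigenvalues of $X_y$ are the singular values of $S_y$ with both signs. Hence $\|S_y\|=\|X_y\|=\lambda_{\max}(X_y)$. By \eqref{iso},
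\begin{equation}\label{isoH}
\ez(\tr HB)^2\le\frac8N\|B\|_{S_2}^2,\quad
\|\ez f(H)H\|_{S_2}^2\le\frac8N\ez f(H)^2,\quad
\ez\, HRH\le16\tau(R)\Id
\end{equation}
for all matrices $B$, scalar functions $f$ and positive semidefinite $R$. The second bound is dual to the first, and the third is obtained by taking $B$ of rank one.

\subsection{The barrier}

Let $\beta>0$ and $0\le\alpha\le\beta/2$. For a symmetric $X$ of size $2N$ define
\[
R_\alpha=\int_\alpha^\beta e^{uX}du,\qquad
\Phi_\alpha(X)=\tau(R_\alpha),\qquad
Q=\int_\alpha^\beta ue^{uX}du,\qquad
\rho=\frac Q{\tr Q}.
\]
If $\lambda_{\max}(X)\ge0$, then $\Phi_\alpha(X)\ge\frac\beta{4N}e^{\beta\lambda_{\max}(X)/2}$. Therefore
\begin{equation}\label{readoff}
\Phi_\alpha(X)\le\beta/2\quad\Longrightarrow\quad\lambda_{\max}(X)\le2\ln(2N)/\beta .
\end{equation}

\begin{lemma}\label{step}
Let $H$ be symmetric with $H^2=\Id$. Let $|\eta|\le1/\beta$ and $h\ge0$. Then $\Phi_\alpha(X+\eta H-h\Id)\le\Phi_\alpha(X)$ provided
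\begin{equation}\label{accept}
he^{-\beta(h+|\eta|)}\ge\eta\tr(\rho H)+\eta^2\tr(\rho HR_\alpha H)+\alpha\eta^2+\beta^2|\eta|^3 .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le u\le\beta$ let $\varphi_u(r)=\tau(e^{u(X+rH)})$. By Duhamel's formula,
\[
\varphi_u'(0)=u\,\tau(e^{uX}H),\qquad
\varphi_u''(0)=u\int_0^u\tau(e^{vX}He^{(u-v)X}H)\,dv .
\]
The same formula and H\"older's inequality give $|\varphi_u'|\le u\varphi_u$ and $|\varphi_u'''|\le u^3\varphi_u$. In particular $\varphi_u(r)/\varphi_u(0)$ lies between $e^{-u|r|}$ and $e^{u|r|}$. Taylor's formula and $1-e^{-uh}\ge uhe^{-\beta h}$ now yield
\[
e^{-uh}\varphi_u(\eta)-\varphi_u(0)\le\eta\varphi_u'(0)+\frac{\eta^2}2\varphi_u''(0)+\big(\beta^2|\eta|^3-he^{-\beta(h+|\eta|)}\big)u\varphi_u(0).
\]
We integrate over $u\in[\alpha,\beta]$. The integrand in $\varphi_u''(0)$ lies in $[0,\varphi_u(0)]$. Separating the part where $\min(v,u-v)\le\alpha$, we get
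\begin{align*}
\frac12\int_\alpha^\beta\varphi_u''(0)\,du
&\le\alpha\tau(Q)+\int_\alpha^\beta\!\!\int_\alpha^\beta\frac{v+v'}2\tau(e^{vX}He^{v'X}H)\,dv\,dv'\\
&=\alpha\tau(Q)+\tau(QHR_\alpha H).
\end{align*}
Division by $\tau(Q)$ gives the assertion.
\end{proof}

We will repeatedly use the following observation. If each of $k$ successive events has conditional probability at most $p$ given the past, then at least $l$ of them occur with probability at most $2^kp^l$.

\subsection{Sums over small subsets}

Let $Z(k)$ be the maximum of $\|X_c\|$ over all $c\in[-1,1]^m$ with at most $k$ nonzero coordinates. By convexity, it is attained at a vector with exactly $k$ nonzero coordinates, all equal to $\pm1$.

\begin{lemma}\label{coarse}
Let $(\ln N)^4\le m\le N$. With probability at least $1-2^{-m^{1/3}}$, we have $Z(k)\le C(km)^{1/4}$ for all $k\le m$. Equivalently,
\begin{equation}\label{small}
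\|X_y\|\le C\|y\|_\infty\big(m\,|\supp y|\big)^{1/4}\qquad\text{for all }y\in\rz^m .
\end{equation}
In particular, $\ez Z(m)\le C\sqrt m$.
\end{lemma}

\begin{proof}
Let $L\ge100$ be a numerical constant and $t=(m/k)^{1/4}$. If $\sqrt k\le Lt$, then $Z(k)\le k\le L(km)^{1/4}$. So assume $\sqrt k>Lt$, which implies $k\ge m^{1/3}$.

Take $y$ with $k$ nonzero coordinates, each equal to $\pm k^{-1/2}$. Put $\alpha=1$, $\beta=k^{1/4}$ and $h=Lt/k$. Starting from $X=-Lt\,\Id$, go through $j\in\supp y$ in order. If \eqref{accept} holds with $H=H_j$ and $\eta=y_j$, then \emph{accept} $j$ and replace $X$ by $X+y_jH_j-h\Id$. Otherwise \emph{reject} $j$ and keep $X$. By Lemma~\ref{step}, we always have $\Phi_1(X)\le e^{-Lt}$. Hence \eqref{readoff} gives
\[
\sqrt k\,\Big\|\sum_{j\text{ accepted}}y_jH_j\Big\|\le2Lt\sqrt k+2k^{1/4}\ln(2N)\le(2L+4)(km)^{1/4}.
\]

The index $j$ is accepted if $\sqrt k|\tr(\rho H_j)|\le Lt/10$ and $\tr(\rho H_jR_1H_j)\le1$, because $Lte^{-2}\ge Lt/10+3$. The matrices $\rho$ and $R_1$ depend only on the past, and $k/N\le t^{-4}$. By \eqref{isoH}, the conditional probability of a rejection is at most
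\[
\frac{800k}{NL^2t^2}+16e^{-Lt}\le CL^{-2}t^{-6}.
\]
There are at most $(2et^4)^k$ choices of $y$. The probability that one of them leads to $3k/4$ or more rejections is thus at most
\[
(2et^4)^k\,2^k\,(CL^{-2}t^{-6})^{3k/4}\le4^{-k}
\]
if $L$ is large enough. We sum this over $k\ge m^{1/3}$. Outside the exceptional event,
\[
Z(k)\le(2L+4)(km)^{1/4}+Z(\lfloor3k/4\rfloor)\qquad\text{for all }1\le k\le m .
\]
Iterating this inequality completes the proof.
\end{proof}

\subsection{The semicircle law seen from a single vector}

To obtain the sharp constant we need $\tr(\rho HR_0H)$ to concentrate, without any information on $\rho$. This suggests the seminorm
\[
\|M\|_\flat=\sup_{\|x\|_2=\|x'\|_2=1}\big(\ez_H\langle Hx,MHx'\rangle^2\big)^{1/2},
\]
where the expectation is over $H$ alone. From \eqref{isoH} and the singular value decomposition of $B$ we obtain
\begin{equation}\label{flat}
\|M\|_\flat\le\min(\|M\|,4\|M\|_\tau),\qquad
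\ez|\tr(BHMH)|\le\|B\|_{S_1}\|M\|_\flat .
\end{equation}
The choice $B=\Id$ shows that $|\tau(M)|\le\|M\|_\flat$.

\begin{lemma}\label{rademacher}
If $M$ is deterministic and $\|M\|\le1$, then
\[
\ez\Big\|\sum_{j=1}^m\epsilon_jH_jM\Big\|_\flat^2\le C\sqrt m\ln N .
\]
\end{lemma}

\begin{proof}
Let $f_j=\langle Hx,H_jMHx'\rangle$ and $\Theta(F,B)=\ez_H\,HFH\otimes HBH$. Then
\[
\sum_jf_j^2\le\sum_j|f_j|\le Z(m),\qquad
\ez_Hf_jf_k=\langle x\otimes x,\Theta(H_jM,H_kM)\,x'\otimes x'\rangle .
\]
A sum over $j\ne k$ is four times the average, over all subsets $I\subset\{1,\dots,m\}$, of the sum over $j\in I$ and $k\notin I$. So the expectation in the lemma is at most
\[
\ez Z(m)+4\max_I\ez\Big\|\sum_{j\in I}\epsilon_j\Theta(H_jM,B)\Big\|,
\qquad B=\sum_{k\notin I}\epsilon_kH_kM .
\]
We condition on $B$. Each summand has norm at most $\|B\|$. For a unit vector $v$,
\[
\Theta(e_ae_b^\top,B)v=\ez_H\,He_a\otimes v_b(H),\qquad v_b(H)=(e_b^\top H\otimes HBH)v,
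\]
and $\sum_b\|v_b(H)\|_2^2\le\|B\|^2$. We use the first bound in \eqref{isoH}, and then the second one for each coordinate of $v_b$. This gives
\[
\ez\|\Theta(H_jM,B)v\|_2^2\le\frac8N\sum_{a,b}\|\Theta(e_ae_b^\top,B)v\|_2^2\le\frac{64}{N^2}\|B\|^2 .
\]
The transpose $\Theta(M^\top H_j,B^\top)$ obeys the same estimate.

The matrix Bernstein inequality \cite[Theorem~6.1.1]{tropp} states that a sum $\Sigma$ of independent centered $n\times n$ matrices of norm at most $b$ satisfies
\[
\ez\|\Sigma\|\le C\sqrt{\max(\|\ez\Sigma^\top\Sigma\|,\|\ez\Sigma\Sigma^\top\|)\ln2n}+Cb\ln2n .
\]
Here it gives the bound $C\|B\|\ln N$. Finally, $\ez\|B\|\le\ez Z(m)\le C\sqrt m$.
\end{proof}

The next lemma shows that a bound in expectation holds with overwhelming probability once a few summands are discarded.

\begin{lemma}\label{discard}
Let $(z_j)_{j\in J}$ be finitely many independent random vectors in a finite dimensional seminormed space. Put
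\[
\mu=\sup_f\sum_j\ez|f(z_j)|+2\,\ez\Big\|\sum_j\epsilon_jz_j\Big\|,
\]
where $f$ runs over the linear functionals with $|f|\le\|\cdot\|$. Let $q\ge2$ be an integer and $l>0$. With probability at least $1-2^qq^{-l}$ there is $J_0\subset J$ with $|J_0|\le l$ and
\[
\sup_{\|c\|_\infty\le1}\Big\|\sum_{j\in J\setminus J_0}c_jz_j\Big\|\le2q\mu .
\]
\end{lemma}

\begin{proof}
We have $\sup_c\|\sum_jc_jz_j\|=\sup_f\sum_j|f(z_j)|$. By symmetrization and contraction, its expectation is at most $\mu$. So the set $\Omega$ of sequences for which it is at most $2\mu$ has probability at least $1/2$.

We use Talagrand's theorem on control by several points \cite[Theorem~3.1.1]{tal95}. It states that, except with probability $\mathbb P(\Omega)^{-q}q^{-l}$, there are $z^1,\dots,z^q\in\Omega$ with $z_j\in\{z_j^1,\dots,z_j^q\}$ for all but at most $l$ indices $j$. Split the other indices into $q$ classes accordingly. Each class contributes at most $2\mu$.
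\end{proof}

Now fix a finite set $D\subset\rz$ containing $0$, and let $Y=(m^{-1/2}D)^m$. We call $(y,M)$ an \emph{admissible pair} if $y\in Y$ and $M$ is a matrix valued function of $(H_j)_{j\notin\supp y}$.

\begin{lemma}\label{pairs}
Consider a deterministic family of $e^{O(m)}$ admissible pairs. Suppose that $\max\|M\|\le C_0$ with high probability, where $C_0$ is fixed and maxima are taken over the family. Then the following hold, with convergence in probability.
\begin{enumerate}
\item[i)] $\max\|X_yM\|_\flat\to0$.
\item[ii)] If $\max\|M\|_\flat\to0$, then $\max\|\sum_jy_j^2H_jMH_j\|_\tau\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $D$ and $C_0$. Fix $\theta>0$. Then fix $q$ so large that $2^qq^{-\theta m}$ times the size of the family tends to zero. For each pair we condition on $M$. If $\|M\|\le C_0$, we apply Lemma~\ref{discard} with $J=\supp y$ and $l=\theta m$. With high probability its conclusion holds for all pairs.

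For i), take $z_j=H_jM/\sqrt m$ and the seminorm $\|\cdot\|_\flat$. This seminorm is dominated by $\|\cdot\|_{S_2}$. Hence \eqref{isoH} and Lemma~\ref{rademacher} give
\[
\mu\le C\sqrt{m/N}+Cm^{-1/4}\sqrt{\ln N}=o(1).
\]
By \eqref{small}, the discarded summands contribute at most $C\theta^{1/4}$.

For ii), take $z_j=H_jMH_j/m$ and the Hilbert space norm $\|\cdot\|_\tau$. The functionals have the form $\tau(B\,\cdot)$ with $\tau(|B|)\le\|B\|_\tau\le1$. By \eqref{flat}, we get $\mu\le\|M\|_\flat+2C_0/\sqrt m$. The discarded summands contribute at most $C\theta$.

Both assertions follow because $\theta$ is arbitrary.
\end{proof}

Let $\nu_t$ be the semicircle law of variance $t$, supported on $[-2\sqrt t,2\sqrt t]$. Its moments $c_p(t)$ are the polynomials determined by $c_0=1$ and $c_{p+1}=t\sum_{a=0}^{p-1}c_ac_{p-1-a}$.

\begin{prop}\label{bulk}
For every fixed integer $p\ge0$, in probability,
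\[
\max_{y\in Y}\big\|X_y^p-c_p(\|y\|_2^2)\Id\big\|_\flat\to0 .
\]
\end{prop}

\begin{proof}
We call a matrix depending on $y$ \emph{negligible} if its $\flat$-seminorm tends to zero in probability, uniformly in $y\in Y$. The case $p=0$ is trivial. Assume the assertion for all exponents up to $p$.

Fix $n$, and split $\{1,\dots,m\}$ into $n$ blocks of almost equal size. For a block $J$, write $X_y=X_J+X'$, where $X_J=\sum_{j\in J}y_jH_j$. Let $t=\|y\|_2^2$ and $t_J=\sum_{j\in J}y_j^2=O(1/n)$. We apply Lemma~\ref{coarse} to the whole sample and to each block. With high probability, $\|X'\|=O(1)$ and $\|X_J\|=O(n^{-1/2})$ for all $y$ and $J$. Hence, in operator norm,
\[
X_JX_y^p=X_J(X')^p+\sum_{a=0}^{p-1}X_J(X')^aX_J(X')^{p-1-a}+O(n^{-3/2}),
\]
with constants depending only on $D$ and $p$. The first term is negligible by Lemma~\ref{pairs}~i). For the others we use
\[
X_J(X')^aX_J=4\cdot2^{-|J|}\sum_{I\subset J}X_I(X')^aX_{J\setminus I}+\sum_{j\in J}y_j^2H_j(X')^aH_j .
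\]

After right multiplication by $(X')^{p-1-a}$, the first part is negligible. This is Lemma~\ref{pairs}~i) for a family indexed by $y$ and $I$.

By the induction hypothesis and Lemma~\ref{pairs}~ii), the second part equals $t_Jc_a(t-t_J)\Id$ up to an error that tends to zero uniformly in $\|\cdot\|_\tau$. Multiplying this error by $(X')^{p-1-a}$ keeps it small in $\|\cdot\|_\tau$, so the product is negligible by \eqref{flat}.

Using the induction hypothesis once more, we find that up to negligible terms
\[
X_JX_y^p=t_J\sum_{a=0}^{p-1}c_a(t-t_J)\,c_{p-1-a}(t-t_J)\,\Id+O(n^{-3/2}).
\]
Summation over the blocks gives $X_y^{p+1}=c_{p+1}(t)\Id+O(n^{-1/2})$ up to negligible terms. Since $n$ is arbitrary, this completes the induction.
\end{proof}

By \eqref{small}, rounding the coordinates of $y$ to multiples of $\eps/\sqrt m$ changes $X_y$ by at most $C\eps$ in norm. We combine this with $|\tau(M)|\le\|M\|_\flat$ and polynomial approximation. For fixed $L$ and fixed continuous $f$, it follows that
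\begin{equation}\label{semicircle}
\sup_{\|y\|_\infty\le L/\sqrt m}\Big|\tau(f(X_y))-\int f\,d\nu_{\|y\|_2^2}\Big|\to0\qquad\text{in probability.}
\end{equation}

\subsection{Proof of Theorem~\ref{signed}}

The lower bound on the norm follows from \eqref{semicircle}. For the upper bound, fix $0<\eps<1/2$ and $D$, and let $Y_\eps=\{y\in Y:\|y\|_2^2\le1-\eps\}$. We claim that with high probability
\begin{equation}\label{claim}
\max_{y\in Y_\eps}\|X_y\|\le2+2\eps .
\end{equation}
This suffices. Indeed, for $c\in[-1,1]^m$ put $\lambda=\max(\|c\|_2,\eps\sqrt m)/\sqrt{1-\eps}$. Round $c/\lambda$ towards zero to a point of $Y_\eps$, where $D=\eps\mathbb Z\cap[-1/\eps,1/\eps]$. Then \eqref{claim} and \eqref{small} give $\|X_c\|\le(2+C\eps)\lambda\le2\|c\|_2+C'\eps\sqrt m$.

\emph{Choice of parameters.} We fix the following positive numbers in order.
\begin{enumerate}
\item[i)] Choose $\theta$ so that \eqref{small} gives $\|X_y\|\le\eps$ for $y\in Y$ with $|\supp y|\le\theta m$.
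\item[ii)] Choose $\delta$ with $2|D|\delta^\theta\le1/2$.
\item[iii)] Put $\Delta=(1-\sqrt{1-\eps})^2$, $\Lambda=300/(\delta\Delta^2)$ and $\gamma=\eps e^{-\Lambda}$.
\item[iv)] Choose $a$ with $e^{-a\Delta}/\Delta\le\gamma$.
\end{enumerate}
We use Lemma~\ref{step} with $\alpha=0$ and $\beta=(m^{1/4}\ln N)^{1/2}$. By \eqref{range}, $\beta^2=o(\sqrt m)$ and $\ln N=o(\beta)$. For $0\le t\le1-\eps$, the position of the barrier is
\[
z(t)=1+t+\chi(t),\qquad\chi(t)=\gamma e^{\Lambda t}\le\eps .
\]

The Stieltjes transform $\int(z-x)^{-1}d\nu_t(x)=2/(z+\sqrt{z^2-4t})$ equals $1$ at $z=1+t$. This point lies at least $\Delta$ to the right of the support of $\nu_t$. Hence
\begin{equation}\label{stieltjes}
1-\frac{\chi(t)}{\Delta^2}-\gamma\le\phi(t)\le1,
\quad\text{where}\quad
\phi(t)=\int_0^a\!\!\int e^{u(x-z(t))}\,d\nu_t(x)\,du .
\end{equation}
Call $y\in Y_\eps$ \emph{regular} if, with $t=\|y\|_2^2$,
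\[
\Big\|\int_0^ae^{u(X_y-z(t)\Id)}du-\phi(t)\Id\Big\|_\flat\le\gamma .
\]
Expand the exponential in a power series. By Proposition~\ref{bulk} and \eqref{small}, with high probability every $y\in Y_\eps$ is regular.

\emph{The process.} Take $y\in Y_\eps$ and go through its support in order. Let $y'$ be the restriction of $y$ to the indices accepted so far, and put $t=\|y'\|_2^2$ and $X=X_{y'}-z(t)\Id$. If $y'$ is not regular, stop. Otherwise accept the next index $j$ if \eqref{accept} holds with
\[
H=H_j,\qquad\eta=y_j,\qquad h=z(t+y_j^2)-z(t),
\]
and reject it if not. The decision to stop depends only on the past. Initially $\Phi_0(X)\le1$, and Lemma~\ref{step} preserves this inequality.

\emph{Rejections are rare.} At a regular state, $R_0=\phi(t)\Id+M+R_a$ with $\|M\|_\flat\le\gamma$ and $R_a\ge0$. By \eqref{stieltjes},
\[
\tau(R_a)=\Phi_0(X)-\phi(t)-\tau(M)\le3\chi(t)/\Delta^2 .
\]
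Conditionally on the past, \eqref{isoH} and \eqref{flat} therefore give
\[
\ez\big(\tr(\rho H_jR_0H_j)-1\big)_+\le\gamma+16\tau(R_a)\le49\chi(t)/\Delta^2 .
\]
Thus $\tr(\rho H_jR_0H_j)\le1+\Lambda\chi(t)/3$ except with probability $\delta/2$. Since $|y_j|$ is of order $m^{-1/2}$, we also have $|\tr(\rho H_j)|\le|y_j|\Lambda\gamma/3$ except with probability $O(m/N)$. When both bounds hold, the right-hand side of \eqref{accept} is at most
\[
y_j^2\big(1+\tfrac23\Lambda\chi(t)+o(1)\big).
\]
The left-hand side is at least $y_j^2(1+\Lambda\chi(t)-o(1))$, and $\Lambda\chi(t)\ge\Lambda\gamma$ is bounded away from zero. So for large $N$ each rejection has conditional probability at most $\delta$.

\emph{Conclusion.} The probability that some $y\in Y_\eps$ has $\theta m$ or more rejections is at most $|D|^m2^m\delta^{\theta m}\le2^{-m}$. With high probability this does not happen and no process is stopped. Then the accepted part of $X_y$ has norm at most $z(1-\eps)+o(1)\le2+o(1)$ by \eqref{readoff}. The rejected part has norm at most $\eps$. This proves \eqref{claim}. \qed

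\section{Escape through a mesh via group action}\label{sec:escape}

\subsection{Finite sets}

On sets of size $e^{O(m)}$ the operator $A$ behaves like $\Gamma$.

\begin{lemma}\label{finite}
Fix $L$, and let $T_0\subset\rz^N$ satisfy $\ln|T_0|\le Lm$.
\begin{enumerate}
\item[i)] With high probability, $\|Ax\|_{(5/4)}\le C_L\|x\|_2$ for all $x\in T_0$. The same holds for $\Gamma$.
\item[ii)] Let $T_0\subset B_2^N$, let $\ell$ be a fixed Lipschitz function, and let $\psi$ be arbitrary. Then $F_{T_0}(A)$ and $F_{T_0}(\Gamma)$ both differ from $\ez F_{T_0}(\Gamma)$ by $o(1)$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Condition on group elements that satisfy \eqref{small}. If $c\in\{0,\pm1\}^m$ has $k$ nonzero coordinates, then $\langle c,Ax\rangle$ is centered Gaussian with standard deviation at most $C(km)^{1/4}\|x\|_2$. This is also true of $\langle c,\Gamma x\rangle$. A union bound over $c$ and $x$ bounds all these variables by $C_L(km)^{1/4}\sqrt m\|x\|_2$. Thus the $k$th largest coordinate of $Ax$ in absolute value is at most $C_L(m/k)^{3/4}\|x\|_2$. Summing over $k$ proves i).

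ii) The statement about $\Gamma$ is Gaussian concentration. By i), replacing $\ell(u)$ by $\ell([u]_b)$ changes both minima by $O(b^{-1/4})$ with high probability. So we may assume that $\ell$ is bounded. For a matrix with rows $a_j$ and a fixed $\lambda>0$, let
\[
F^\lambda=-\frac1{\lambda m}\ln\sum_{x\in T_0}\exp\Big(-\lambda\sum_j\ell(\langle a_j,x\rangle)-\lambda m\psi(x)\Big).
\]
Since $|F^\lambda-F_{T_0}|\le L/\lambda$, it suffices to compare $F^\lambda(A)$ with $F^\lambda(\Gamma)$.

Given $\xi$, the rows $U_j^\top\xi$ are independent, and changing one row changes $F^\lambda$ by $O(1/m)$. So the conditional variance of $F^\lambda(A)$ is $O(1/m)$. To compare the means, we replace the rows by independent Gaussian vectors one at a time. Put $f=e^{-\lambda\ell}$. Each replacement changes the conditional mean by at most
\[
\frac1{\lambda m}\sup_\pi\Big|\ez_U\ln\int f(\langle\xi,Ux\rangle)\,d\pi(x)-\ez_\zeta\ln\int f(\langle\zeta,x\rangle)\,d\pi(x)\Big|,
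\]
where $\pi$ runs over the probability measures on $T_0$. The values of $f$ lie in a fixed compact subinterval of $(0,\infty)$, on which the logarithm is a uniform limit of polynomials. It is therefore enough to show, for each fixed $k$, that
\[
\max_{x_1,\dots,x_k\in T_0}\Big|\ez_U\prod_{i=1}^kf(\langle\xi,Ux_i\rangle)-\ez_\zeta\prod_{i=1}^kf(\langle\zeta,x_i\rangle)\Big|\to0
\]
in probability. Each difference has mean zero, because $U^\top\xi$ is a standard Gaussian vector. By \eqref{iso}, $\ez_U|\langle\xi-\xi',Ux_i\rangle|\le2\|\xi-\xi'\|_2/\sqrt N$. So each difference is an $O(N^{-1/2})$-Lipschitz function of $\xi$. By Gaussian concentration, the maximum has expectation $O(\sqrt{m/N})=o(1)$.
\end{proof}

\begin{cor}\label{finitegordon}
For each fixed $\eps>0$ there is $b=b(\eps)\ge1$ with the following property. If $T_0\subset\sph^{N-1}$ and $\ln|T_0|=O(m)$, then with high probability all $x\in T_0$ satisfy
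\[
\|[Ax]_b\|_2\ge(1-\eps)\sqrt m-w(T_0),\qquad
\Big|\frac{\|Ax\|_1}m-\sqrt{\frac2\pi}\Big|\le\frac{w(T_0)}{\sqrt m}+\eps .
\]
\end{cor}

\begin{proof}
The second bound follows from \eqref{gordon} and Lemma~\ref{finite} with $\ell(u)=\pm|u|$.

For the first, let $Q$ and $u$ be real functions on $T_0$, and let $x^*$ minimize $Q$. Then
\[
\min_x\big(Q(x)+u(x)^2\big)-\min_x\big(Q(x)+[u(x)]_b^2\big)\le\big(u(x^*)^2-b^2\big)_+ .
\]
We clip the coordinates of $\Gamma x$ one at a time, taking for $Q$ the contribution of the other rows. Then $u(x^*)$ is standard normal. With \eqref{gordon} we obtain
\[
\ez\min_{x\in T_0}\|[\Gamma x]_b\|_2^2\ge\big(\sqrt m-1-w(T_0)\big)_+^2-m\,\ez(\zeta_1^2-b^2)_+ .
\]
Choose $b$ so that the last expectation is at most $\eps^2/4$, and apply Lemma~\ref{finite} with $\ell(u)=[u]_b^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

We cut $T$ into $e^{O(m)}$ cells. The width carried by the centers will be counted once, and the width inside the cells twice.

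Fix $0<\eps\le\min(r,1/2)$ with $1/\eps$ an integer, and let $b=b(\eps)$. Let $Y'$ be the set of $y\in B_2^m$ for which all coordinates of $\sqrt m\,y$ lie in $\eps\mathbb Z\cap[-b/\eps,b/\eps]$. It contains $\{\pm m^{-1/2}\}^m$. By Theorem~\ref{signed}, with high probability $\|S_y\|\le2+\eps$ for all $y\in Y'$.

The majorizing measure theorem \cite[Theorem~2.4.1]{tal14} provides partitions $\mathcal A_k$ of $T$ with $|\mathcal A_k|\le2^{2^k}$ and
\[
\sum_{k\ge0}2^{k/2}\diam\mathcal A_k(x)\le Cw(T)\le C\sqrt m\qquad\text{for all }x\in T,
\]
where $\mathcal A_k(x)$ is the part containing $x$. Let $k_0$ be minimal with $2^{2^{k_0}}\ge|Y'|$, so that $m\le2^{k_0}=O(m)$. We call $E$ a \emph{cell} if, for some $k_0\le k\le k_0+C/\eps$,
\[
E\in\mathcal A_k\qquad\text{and}\qquad2^{k/2}\diam E\le\eps\sqrt m .
\]
The cells cover $T$, and there are $e^{O(m)}$ of them. Their diameters are at most $\eps$, so $w(E)\le w_r(T)$. Pick a point $x_E$ in each cell $E$.

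\emph{Inside a cell.} Condition on the group elements. The supremum of $\langle\xi,S_y(x-x_E)\rangle$ over $x\in E$ has mean at most $\|S_y\|w(E)$. Its Lipschitz constant in $\xi$ is at most $\|S_y\|\diam E$. For a cell of level $k$, it exceeds its mean by $3\eps\sqrt m\|S_y\|$ with probability at most $e^{-4\cdot2^k}$. There are at most $4^{2^k}$ pairs $(E,y)$ at this level. Since $Y'=-Y'$, with high probability
\begin{equation}\label{inside}
|\langle y,A(x-x_E)\rangle|\le2w(E)+C\eps\sqrt m
\end{equation}
for all cells $E$, all $x\in E$ and all $y\in Y'$.

\emph{The centers.} For integers $0\le i\le1/\eps$, let $T_i$ be the set of centers of the cells with $i\eps\sqrt m\le w(E)<(i+1)\eps\sqrt m$. The same union bound shows that, with high probability, $\sup_{x\in E}\langle\zeta,x-x_E\rangle\ge w(E)-3\eps\sqrt m$ for all cells. On this event, for nonempty $T_i$,
\[
\sup_{x\in T}\langle\zeta,x\rangle\ge\max_{x\in T_i}\langle\zeta,x\rangle+(i-3)\eps\sqrt m .
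\]
Both suprema have variance at most $1$. Hence $w(T_i)\le w(T)-(i-4)\eps\sqrt m$ for large $N$. We apply Corollary~\ref{finitegordon} to each $T_i$. With high probability, all cells satisfy
\begin{align}
\|[Ax_E]_b\|_2&\ge\sqrt m-w(T)+w(E)-6\eps\sqrt m,\label{center2}\\
\Big|\frac{\|Ax_E\|_1}m-\sqrt{\frac2\pi}\Big|&\le\frac{w(T)-w(E)}{\sqrt m}+6\eps .\label{center1}
\end{align}

\emph{Conclusion.} Let $x\in E$. The second of Gordon's bounds follows from \eqref{center1} and from \eqref{inside} with $y\in\{\pm m^{-1/2}\}^m$.

For the first, put $u=[Ax_E]_b$ and suppose that $\|u\|_2\ge\eps\sqrt m$. Rounding $u/\|u\|_2$ towards zero gives $y\in Y'$ with $\langle y,Ax_E\rangle\ge\langle y,u\rangle\ge(1-\eps)\|u\|_2$. By \eqref{inside} and \eqref{center2},
\[
\|Ax\|_2\ge\langle y,Ax\rangle\ge\sqrt m-w(T)-w(E)-C\eps\sqrt m .
\]
If $\|u\|_2<\eps\sqrt m$, the last expression is negative by \eqref{center2}, so the same lower bound holds. The constant $C$ is numerical and $\eps$ is arbitrarily small. \qed

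\section{Optimality for finite groups}\label{sec:sharp}

A sample from a finite group carries only $m\ln|G|\ll N$ units of information. A small convex set can therefore contain the top singular directions of $S_y$ for every possible sample, at almost no cost in width. Along these directions $A$ is twice as large as a Gaussian matrix.

\begin{proof}[Proof of Theorem~\ref{sharp}]
It suffices to prove the theorem with $C\eps$ in place of $\eps$. Fix a bounded odd Lipschitz function $f$ with
\[
\int|f|\,d\nu_1<1,\qquad\int xf(x)\,d\nu_1(x)>2-\eps^2 .
\]
Such a function can be taken supported near $\pm2$. For a matrix with singular value decomposition $S=\sum_is_ip_iq_i^\top$, put $f^\diamond(S)=\sum_if(s_i)q_ip_i^\top$. This is a block of $f$ applied to the symmetric dilation of $S$. Hence
\begin{equation}\label{lip}
\|f^\diamond(S)-f^\diamond(S')\|_\tau\le\mathrm{Lip}(f)\|S-S'\|_\tau .
\end{equation}
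Let $Y''$ be an $\eps/2$-net of $\{y\in\sph^{m-1}:\|y\|_\infty\le L/\sqrt m\}$, where $L=L(\eps)$ is large. Let $\mathcal N$ be a $1/2$-net of $\sph^{m-1}$. Both can be chosen of size $e^{O(m)}$.

\emph{The convex set.} Consider the matrices $f^\diamond(S_y)$ for $y\in Y''$ and $\frac12S_c^\top$ for $c\in\mathcal N$, formed from all possible samples in $G^m$. Let $\mathcal B$ consist of those matrices $B$ among them with $\tau(|B|)\le1$. Define the deterministic symmetric convex set
\[
W=\conv\bigcup_{B\in\mathcal B}N^{-1/2}(BB^\top)^{1/4}B_2^N .
\]
For large $N$, every $B\in\mathcal B$ has $\|B\|\le\sqrt m$. So each ellipsoid in the union has radius at most $m^{1/4}N^{-1/2}$, and its width is at most $\tau(|B|)^{1/2}\le1$. By Gaussian concentration,
\begin{equation}\label{widthW}
w(W)\le1+m^{1/4}N^{-1/2}\sqrt{2\ln|\mathcal B|}=1+o(1).
\end{equation}

All statements below about the sample and the instrument hold with high probability. We can write $B\xi=(BB^\top)^{1/4}v$ with $\|v\|_2=\|(B^\top B)^{1/4}\xi\|_2$. The actual sample gives rise to only $e^{O(m)}$ members of $\mathcal B$. For all of them $\|v\|_2\le\sqrt N+O(m^{3/4})$, and therefore
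\begin{equation}\label{member}
B\xi/N\in(1+o(1))W .
\end{equation}

\emph{The image of $W$ contains a ball.} Consider the three $m\times m$ matrices with entries $\tau(U_j^\top U_k)$, $\langle U_j^\top\xi,U_k^\top\xi\rangle/N$ and $\langle U_je_1,U_ke_1\rangle$. By \eqref{iso}, each has expected squared Hilbert--Schmidt distance $O(m^2/N)=o(1)$ from the identity.

The first matrix shows that $\|S_c\|_\tau\le2$, so $\frac12S_c^\top\in\mathcal B$ for all $c\in\mathcal N$. Note that $S_c^\top\xi=A^\top c$ and $B_2^m\subset2\conv\mathcal N$. Hence \eqref{member} gives $A^\top c/N\in(4+o(1))W$ for all $c\in B_2^m$. The second matrix is $AA^\top/N$. It follows that
\begin{equation}\label{ball}
\tfrac15B_2^m\subset A(W).
\end{equation}

\emph{The image of $W$ reaches length two in the direction of $Ae_1$.} We have $Ae_1=V\xi$, where $V$ has rows $(U_je_1)^\top$. Write $V=(VV^\top)^{1/2}O$, where $O$ has orthonormal rows. Then $O\xi$ is a standard Gaussian vector in $\rz^m$, independent of the sample, and $VV^\top$ is the third matrix above. Let $y\in Y''$ be nearest to $O\xi/\sqrt m$. This vector is independent of the sample. If $L$ is large enough, then
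\begin{equation}\label{near}
\|y-Ae_1/\sqrt m\|_2\le\eps .
\end{equation}

Put $B=f^\diamond(S_y)$ and $u_j=\tau(U_jB)$. By \eqref{semicircle},
\[
\tau(|B|)\le1,\qquad\langle y,u\rangle=\tau(S_yB)\ge2-\eps^2 .
\]
Write $u=u'+u''$ with $u_j''=\tau(U_jf^\diamond(S_y-y_jU_j))$. Independence and \eqref{iso} give $\ez\|u''\|_2^2=O(m/N^2)$. By \eqref{lip}, $\|u'\|_\infty\le\mathrm{Lip}(f)L/\sqrt m$. So Theorem~\ref{signed} applies to $u'$, and
\[
\|u'\|_2^2=\tau(S_{u'}B)+o(1)\le\|S_{u'}\|+o(1)\le2\|u'\|_2+o(1).
\]
Thus $\|u\|_2\le2+o(1)$, and consequently $\|u-2y\|_2\le2\eps+o(1)$.

Next we apply the Hanson--Wright inequality, with a union bound over $j$ and over all points of $Y''$. It gives $\langle\xi,U_jB\xi\rangle/N=u_j+O(\sqrt{m/N})$ for all $j$. Hence $\|AB\xi/N-u\|_2=o(1)$. Together with \eqref{near}, this yields
\[
\big\|2Ae_1/\sqrt m-AB\xi/N\big\|_2\le5\eps .
\]
By \eqref{member} and \eqref{ball}, we conclude that $Ae_1=Av$ for some $v\in\lambda W$, where $\lambda=(1+26\eps)\sqrt m/2$.

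\emph{The cone.} Let $\mathcal C$ be the cone generated by the compact convex set $e_1+\kappa\lambda W$. All points of this set have norm $1+o(1)$. Hence $\mathcal C$ is closed, and \eqref{widthW} gives
\[
w(T)\le(1+o(1))\big(1+\kappa\lambda w(W)\big)\le(\kappa/2+14\eps)\sqrt m .
\]
The vector $e_1-\kappa v$ belongs to $\mathcal C$. Its image under $A$ is $(1-\kappa)Ae_1$, and $\|Ae_1\|_2=(1+o(1))\sqrt m$.
\end{proof}

\section{Atomic sparsity models}\label{sec:atomic}

A convex hull may have much of its width at small scales, so the local term in Theorem~\ref{main} need not vanish. However, these scales are controlled by the atoms.

\begin{prop}\label{maurey}
Fix $L$. Let $V\subset\rz^N$ satisfy $0\in V$ and $\ln|V|\le Lm$, and put $P=\conv(V)\cap B_2^N$. Let $P'$ be the set of those $x\in P$ that are the mean of a $V$-valued random vector $v$ with $\ez\|v\|_2^2\le L$. Then $A$ satisfies Gordon's bounds on $P'\cap\sph^{N-1}$ with parameter $w(P)$. If $P'=P$, then $F_P(A)-F_P(\Gamma)\to0$ in probability for $\ell$ and $\psi$ as in Theorem~\ref{polytope}.
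\end{prop}

\begin{proof}
We work on the event that Lemma~\ref{finite}~i) holds for $V$. Then $\|Ax\|_{(1)}\le C_L$ on $P'$. Given $x\in P'$, let $\bar v$ be the average of $k$ independent copies of the corresponding $v$. Since $L_{5/4}$ has type $5/4$,
\[
\ez_v\|\bar v-x\|_2+\ez_v\|A(\bar v-x)\|_{(5/4)}\le C_Lk^{-1/5}.
\]
Let $T_0\subset P$ consist of the vectors $z/\max(1,\|z\|_2)$, where $z$ is an average of $k$ points of $V$. This set is deterministic and $\ln|T_0|\le kLm$. Fix $0<\delta<1/2$, and then fix $k$ large enough. It follows that every $x\in P'$ has a companion $x'\in T_0$ with
\[
\|x-x'\|_2+\|A(x-x')\|_{(1)}\le\delta .
\]
The same is true for $\Gamma$. If $P'=P$, then $F_P$ and $F_{T_0}$ differ by $O(\delta)$ for both matrices. The last assertion now follows from Lemma~\ref{finite}~ii).

For Gordon's bounds we may assume $w(P)\le C_L\sqrt m$, since otherwise both are immediate. Let $T_1$ consist of the normalizations of the points of $T_0$ of norm at least $1-\delta$. Then $w(T_1)\le w(P)/(1-\delta)$. For each unit vector $x\in P'$ there is $x''\in T_1$ with $\|A(x-x'')\|_1\le C_L\delta m$. This also gives
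\[
\|Ax\|_2^2\ge\|[Ax]_b\|_2^2\ge\|[Ax'']_b\|_2^2-2bC_L\delta m .
\]
Given $\eps$, we take $b=b(\eps)$, choose $\delta$ small in terms of $\eps$, $b$ and $L$, and apply Corollary~\ref{finitegordon} to $T_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{polytope}]
Let $K=\absc\{x_1,\dots,x_M\}$. Let $V$ be the set of averages of $\lceil s\rceil$ elements of $\{0,\pm\sqrt sx_1,\dots,\pm\sqrt sx_M\}$. Then $\conv V=\sqrt sK$ and $\ln|V|=O(m)$. Each $x\in P$ is the mean of a random element of norm at most $\sqrt s$ from this list. The average $v$ of $\lceil s\rceil$ independent copies satisfies $\ez\|v\|_2^2\le\|x\|_2^2+1\le2$. So Proposition~\ref{maurey} applies with $P'=P$.
\end{proof}

For canonical sparsity we recover the threshold $2k\ln(N/k)$, which Donoho and Tanner \cite{dt} showed to be exact for Gaussian matrices.

\begin{cor}
Let $x_0$ be a deterministic vector that is $k$-sparse in an arbitrary orthonormal basis, where $1\le k\le N/2$. Let $\|\cdot\|_1$ refer to that basis. If $m\ge(2+\eps)k\ln(N/k)$ for a fixed $\eps>0$, then with high probability $x_0$ is the unique minimizer of $\|x\|_1$ subject to $Ax=Ax_0$.
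\end{cor}

\begin{proof}
Denote the basis by $(f_i)$, and let $J$ be a set of $k$ indices containing the support of $x_0$. If $\|x_0+h\|_1\le\|x_0\|_1$, then $\|h_{J^c}\|_1\le\sqrt k\|h\|_2$. We show that no such unit vector $h$ lies in $\ker A$.

Choose a set $V_1\ni0$ of $e^{O(k)}$ vectors in $2B_2^J$ whose convex hull contains $B_2^J$. Let $V_2$ be the set of averages of $k$ elements of $\{0\}\cup\{\pm\sqrt kf_i:i\notin J\}$. Then $|V_2|\le\binom{2N+k}k=e^{O(m)}$. With $V=V_1+V_2$, all the unit vectors in question belong to the set $P'$ of Proposition~\ref{maurey}. For $t=\sqrt{2\ln(N/k)}$,
\[
w(P)\le\sqrt k+t\sqrt k+\big(N\,\ez(|\zeta_1|-t)_+^2\big)^{1/2}\le\sqrt{2k\ln(N/k)}+2\sqrt k .
\]
By \eqref{range}, $k=o(N)$. Hence $w(P)/\sqrt m$ is eventually bounded by a constant smaller than $1$.
\end{proof}

\section{Low-rank tensors}\label{sec:tensor}

We return to the example that motivated \cite{jl1}. Let $N=n^d$ with $d\ge2$, and let
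\[
K=\absc\{x_1\otimes\dots\otimes x_d:x_i\in B_2^n\}
\]
be the unit ball of the projective tensor norm. The representation may be a tensor product of $d$ isotropic representations on $\rz^n$, or any other one that satisfies \eqref{iso}. The order $d$ may grow, subject to \eqref{range}.

\begin{theorem}\label{tensor}
We have $w(K)^2\le Cnd\ln d$. If $s\ge1$ and $snd\ln d=O(m)$, then $A$ satisfies Gordon's bounds on $K_s$ with parameter $\sqrt s\,w(K)$. In particular, fix $0<\delta<1$. Then with high probability
\[
\inf_{x\in K_s}\frac{\|Ax\|_2}{\sqrt m}\ge1-\delta
\qquad\text{and}\qquad
\sup_{x\in K_s}\Big|\frac{\|Ax\|_1}m-\sqrt{\frac2\pi}\Big|\le\delta
\]
provided
\[
m\ge C\delta^{-2}snd\ln d .
\]
\end{theorem}

\begin{proof}
We use a product net as in \cite[Lemma~6.1]{jl1}. Fix $0<\eps<1$. Let $\mathcal N$ be a $\sqrt{2\eps/d}$-net of $\sph^{n-1}$ with $|\mathcal N|\le(9d/2\eps)^{n/2}$. Every unit vector has inner product at least $1-\eps/d$ with some point of $\mathcal N$. Hence $(1-\eps/d)B_2^n\subset\conv\mathcal N$.

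Let $K'$ be the absolute convex hull of the $M=|\mathcal N|^d$ tensor products of points of $\mathcal N$. Then
\[
(1-\eps)K\subset K'\subset K,\qquad\ln M\le\tfrac12nd\ln(9d/2\eps).
\]
With $\eps=1/2$, the bound $w(K')\le\sqrt{2\ln2M}$ proves the first assertion. Now apply Theorem~\ref{polytope} to $K'$ at the sparsity level $s/(1-\eps)^2$. It gives Gordon's bounds on $K_s$ with parameter $\sqrt s\,w(K)/(1-\eps)$. Since $\sqrt s\,w(K)=O(\sqrt m)$ and $\eps$ is arbitrary, the theorem follows.
\end{proof}

The parameter $\sqrt s\,w(K)$ is the one that \eqref{gordon} and the inclusion $K_s\subset\sqrt sK$ give for $m$ independent Gaussian tensors. In Theorem~\ref{tensor} it is achieved, with the same constant, by one Gaussian tensor and $m$ group elements.

\end{document}
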